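\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{algorithm}{Algorithm}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\alarm}{\mathrm{alarm}}
\newcommand{\quiet}{\mathrm{quiet}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\wh}{\widehat}

\begin{document}

\title{The Cost of Posterior Sampling using Signed Likelihood Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The exact ABC method of Tran and Kohn uses an unbiased likelihood estimator
that can be negative. It therefore delivers posterior expectations, but not
posterior draws. We determine how many likelihood estimates are needed for one
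draw with total variation error $\delta$, when the estimator is a black box and
the relative second moment $\rho$ of the importance weights has a known bound
$R$. On every fixed model with a continuous parameter and a positive likelihood,
the optimal expected number is $(1/4+1/e)(R-\rho)/\delta$ to first order as
$\delta\to0$. If the estimator is known to be non-negative, it is
$(R-\rho)/(4\delta)$. In this sense the sign problem costs exactly a factor
$1+4/e$. A simple rejection sampler, with at most two estimates per proposal on
average, has expected cost at most $(3/4+o(1))R/\delta$ uniformly over the models.
A random budget is essential: for $R\ge4$ the smallest fixed budget has order
$R/\delta^2$, against $O(R/\delta)$ for non-negative estimators.

\medskip\noindent{\bf Keywords.} Approximate Bayesian Computation, Importance
sampling, Lower bound, Random walk, Sign problem
\end{abstract}

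%----------------------------%
\section{Introduction}
%----------------------------%
Consider a posterior density $\pi(\theta)\propto p(\theta)p(s_\obs|\theta)$ on a
Euclidean parameter space $\Theta$, whose likelihood is available only through
an unbiased estimator $\wh p(s_\obs|\theta)$. For an importance density $g$
that is positive wherever $\pi$ is, define the random weight and its mean by
\begin{equation}\label{eq:weight}
W:=\frac{\wh p(s_\obs|\theta)p(\theta)}{g(\theta)},\qquad
w(\theta):=\E(W|\theta)\ge0 .
\end{equation}
With $\theta\sim g$, put $Z:=\E W$ and $\rho:=\E W^2/Z^2$. Then $\pi=wg/Z$.

\cite{TK} obtain such an estimator for Approximate Bayesian Computation (ABC)
by debiasing a sequence of kernel estimators. Their Theorem~2 shows that, when
$\rho<\infty$, importance sampling with $M$ weights estimates the posterior mean
of a bounded function at rate $M^{-1/2}$. The theorem applies to any unbiased
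estimator, including one that takes negative values, as theirs can. They also
observe that negative values rule out the pseudo-marginal sampler of \cite{AR}.
Resampling the weighted points fails for the same reason. This article asks how
far their result can be strengthened under the same assumption: can signed
weights be turned into posterior draws, and at what cost?

For non-negative weights the answer is well understood. Resampling one of $M$
weighted points gives total variation error $O(\rho/M)$ \citep{APSS}.
\cite{BP} give nearly matching upper and lower bounds for approximate rejection
sampling, and \cite{SPJ} study a parameter-free version. For signed weights,
\cite{JT} prove that no general algorithm converts real-valued unbiased
estimators of a positive quantity into a non-negative unbiased one. The usual
remedy runs a chain on the absolute values and corrects averages by the signs
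\citep{Lyne,LLN}, which again yields expectations only. The closest construction
to ours is that of \cite{FPRS}, who add up replicated weights until every
particle has a positive total, and then appeal to Wald's identity. Its cost is
not controlled by $\rho$, since a single noisy particle with mean zero makes the
expected waiting time infinite. \cite{CCDR} study the related problem of
log-concave sampling with noisy gradients.

We assume that a bound $\rho\le R$ is known, and we count the weights needed for
one draw with error at most $\delta$. We first give a sampler whose expected
cost is at most $(3/4+o(1))R/\delta$ on every such model, however often the
weights are negative (Theorem~\ref{th:simple}). Our main result
(Theorem~\ref{th:sharp}) identifies the best constant on each fixed model with a
positive likelihood. As $\delta\to0$, the optimal expected cost is, to first order,
\[
\Big(\frac14+\frac1e\Big)\frac{R-\rho}{\delta}\ \text{ for signed weights},
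\qquad
\frac14\cdot\frac{R-\rho}{\delta}\ \text{ for weights known to be non-negative}.
\]
We then exhibit two settings in which the sign changes the order of the cost
(Theorem~\ref{th:limits}). One of them is the design of Tran and Kohn, in which
the number of replications is fixed in advance. All the lower bounds concern
methods that use the estimator as a black box, as their Theorem~2 does.

The construction rests on a classical fact. If $S_k$ is a random walk whose
steps have mean $\mu\ge0$, then $(\inf_{k\ge1}S_k)^+$ is a non-negative unbiased
estimator of $\mu$. It cannot be computed in finite time. A rejection sampler,
however, only has to compare it with a uniform variable, and this comparison can
be made approximately in two steps on average.

%----------------------------%
\section{Constructing an acceptance test using a random walk}\label{sec:test}
%----------------------------%
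Let $X,X_1,X_2,\dots$ be independent and identically distributed, with mean
$\mu$ and $\E X^2<\infty$. Write $S_k:=X_1+\dots+X_k$, $S_0:=0$ and
$m:=\inf_{k\ge1}S_k$. We want an event whose probability is nearly proportional
to $\mu$ when $\mu\ge0$.

Fix $a,b>0$, draw $U$ uniformly on $(0,a)$, and put $Y_k:=S_k-U$. The {\em basic
test} stops at the first time $\tau\ge1$ with $Y_\tau\notin(0,b)$, and accepts if
$Y_\tau\ge b$. It has the shape of a sequential test of \cite{Wald}, except that
it starts just below the lower boundary. For this test and its variants we write
\[
\alpha:=a\,\P(\text{the test accepts}).
\]

\begin{proposition}\label{pr:basic}
The basic test satisfies
\begin{enumerate}
\item[(i)] $a\,\E\tau\le a+b$;
\item[(ii)] $\alpha\le\mu^++\E X^2/(2b)$;
\item[(iii)] $\alpha\ge\E\min(m^+,a)\ge\mu-\E(X-a)^+\ge\mu-\E X^2/(4a)$.
\end{enumerate}
\end{proposition}

The ingredients of the proof are standard: time reversal
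\citep[Chapter~XII]{Feller}, the identity $\E m^+=\mu^+$, which is implicit in
\cite{Spitzer}, and a second moment calculation like that of \cite{Kingman}.

With $a=1/4$ and $b=1/2$ we obtain $|\alpha-\mu|\le\E X^2$ whenever $\mu\ge0$.
To get the optimal constant we lower $b$ on paths that show little noise. Let
$a=1/4$, $b=1/e$ and $0<h\le1/10$. In the {\em alarm test}, step $k$ raises an
alarm with probability $\min(1,X_k^2/h^4)$, independently given the steps. The
upper boundary is $b$ as long as no step has raised an alarm, and is $1/h$ from
the first alarm onwards. The rest of the test is unchanged.

\begin{proposition}\label{pr:alarm}
There is a function $\gamma$, not depending on the law of $X$, with
$\gamma(h)\to0$ as $h\to0$ and with the following property. If $\mu\ge0$, the
alarm test satisfies Proposition~\ref{pr:basic}(iii) and
\begin{align}
\alpha&\le\mu+\E\big[X^2\min(1,X^2/h^4)\big]+\gamma(h)\,\E X^2,\label{eq:alarm bias}\\
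a\,\E\tau&\le \frac14+\min\Big(\frac1h,\ \frac1e+\frac{p_h}{h}\Big),\label{eq:alarm cost}
\end{align}
where $p_h$ is the probability of an alarm at or before the first time that
$S_k>1/h$.
\end{proposition}

%----------------------------%
\section{Posterior sampling with signed weights}
%----------------------------%

%----------------------------%
\subsection{Constructing the sampler}
%----------------------------%
Fix $\Theta$ and the Lebesgue density $g$. A {\em model} is a conditional law of
$W$ given $\theta$ with $w\ge0$ and $Z>0$. Let $\M_R$ be the class of models with
$\rho\le R$, and let $\M_R^+$ be the subclass with $W\ge0$. No smoothness in
$\theta$ is assumed.

A {\em sampler} knows $g$ and the class, but not the model or $Z$. It may
randomize, and it may request weights at any points, chosen adaptively and with
repetition. Each request returns a fresh draw from the law of $W$ at that point.
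After an almost surely finite number $N$ of requests it returns any point
$\theta^*\in\Theta$. Its {\em error} is $\sup_A|\P(\theta^*\in A)-\pi(A)|$. It is
{\em $\delta$-accurate} on a class if the error is at most $\delta$ for every
model in the class.

\begin{algorithm}[Signed rejection sampling with scale $\kappa>0$]\label{alg}
Repeat the following until a point is returned.
\begin{itemize}
\item Draw $\theta\sim g$.
\item Run a test from Section~\ref{sec:test} with steps $X_k=\kappa W_k$, where
$W_1,W_2,\dots$ are weights requested at $\theta$ as they are needed.
\item If the test accepts, return $\theta$.
\end{itemize}
\end{algorithm}

With the basic test and $a=b$, each proposal uses at most two weights on average.
If $a=b=1/2$, the bounds in part (i) below hold with $3/4$ replaced by $1$, by
the same proof. The choice $a=1/4$ halves the number of proposals and is cheaper
overall.

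\begin{theorem}\label{th:simple}
Use the basic test with $a=1/4$ and $b=1/2$.
\begin{enumerate}
\item[(i)] If $\kappa Z\rho<1$, Algorithm~\ref{alg} has error at most
$\kappa Z\rho$, and
\[
\E N\le\frac{3/4}{\kappa Z(1-\kappa Z\rho)} .
\]
\item[(ii)] When $\kappa$ is chosen from a pilot run, Algorithm~\ref{alg} is
$\delta$-accurate on $\M_R$ and, with the pilot included,
$\sup_{\M_R}\E N\le(3/4+o(1))R/\delta$ as $\delta\to0$. The $o(1)$ term does not
depend on $R$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:two}
The abstract quotes two figures, and they belong to different tunings. The
tuning $a=1/4$, $b=1/2$ has the constant $3/4$ and uses at most three weights per
proposal on average, that is, at most two after the first. The tuning $a=b=1/2$
uses at most two in all and has the constant $1$.
\end{remark}

%----------------------------%
\subsection{The optimal cost}
%----------------------------%
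\begin{theorem}\label{th:sharp}
Fix $R>1$, and let $(\M,c_*)$ be either $(\M_R,\,1/4+1/e)$ or $(\M_R^+,\,1/4)$.
Call a model positive if $w>0$ almost everywhere with respect to $g$.
\begin{enumerate}
\item[(i)] Every family of samplers that are $\delta$-accurate on $\M$
satisfies, on every positive model in $\M$,
\[
\liminf_{\delta\to0}\ \delta\,\E N\ge c_*(R-\rho).
\]
\item[(ii)] For each $\zeta>0$ there is one family of samplers, $\delta$-accurate
on all of $\M$ for small $\delta$, that satisfies, on every positive model in $\M$,
\[
\limsup_{\delta\to0}\ \delta\,\E N\le c_*(R-\rho+4\zeta).
\]
\end{enumerate}
\end{theorem}

The two terms in $1/4+1/e$ pay for different tasks. Any sampler has to visit
many parameter values, in case a small region has a very large weight. This costs
$(R-\rho)/(4\delta)$. With signed weights it also has to replicate at the value
that it returns, in case a rare negative weight cancels everything seen there.
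This costs $(R-\rho)/(e\delta)$. The proof of (i) shows that the same requests
cannot serve both purposes.

\begin{remark}
The optimal cost depends on the model only through $\rho$. In particular, the
average sign $\E W/\E|W|$, which governs sign-corrected Markov chain methods, has
no separate effect on it.
\end{remark}

We now turn to the settings in which the sign costs more than a constant factor.

\begin{theorem}\label{th:limits}
Let $g$ be uniform on $\Theta=[0,1)$.
\begin{enumerate}
\item[(i)] Let $R\ge4$. Suppose that a sampler makes at most $n\ge1$ requests at
any one point and at most $M$ in total, where $M$ is any finite number. Then its
worst error on $\M_R$ is at least $\frac1{23}\min(1,\sqrt{R/n})$. Conversely, a
sampler with at most $n$ requests in total attains error $C\sqrt{R/n}$ on $\M_R$,
for an absolute constant $C$.
\item[(ii)] Let $\delta\le1/20$. A sampler that is $\delta$-accurate on the models
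with $|W|\le2$ and $Z\ge1$ has $\E N\ge1/(75\delta)$ on one of them.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (i) covers any processing of the output of the algorithm of \cite{TK} that
treats the estimates as a black box. With $n_{\rm rep}$ replications per point,
the worst error of a draw is at least of order $\min(1,\sqrt{R/n_{\rm rep}})$,
however many importance samples are taken. Part (ii) shows that higher moments do
not improve the rate $1/\delta$. If the weights in (ii) were non-negative,
ordinary rejection sampling would be exact with $\E N\le2$. This part is a
two-point argument, similar in spirit to the lower bound of \cite{Huber} for
linear Bernoulli factories.
\end{remark}

%----------------------------%
\section{Examples}
%----------------------------%

%----------------------------%
\subsection{A Gaussian example}
%----------------------------%
\cite{TK} consider $s\sim\N(\theta,1)$ with $s_\obs=0$, a flat prior, a Gaussian
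kernel and $g=\N(0,2)$. We check that their estimator is covered by our results.
At bandwidth $\epsilon\le1$, one kernel evaluation has mean equal to the
$\N(0,1+\epsilon^2)$ density at $\theta$. Its second moment is
$(2\sqrt\pi\epsilon)^{-1}$ times the $\N(0,1+\epsilon^2/2)$ density. The average
of $n$ evaluations therefore has mean squared error at most
\[
C\Big(\epsilon^4+\frac1{n\epsilon}\Big)e^{-\theta^2/3}.
\]
The variance formula in their Proposition~1 and the summability condition in
their Theorem~1 now give $\E\,\wh p(s_\obs|\theta)^2\le C'e^{-\theta^2/3}$. Since
$1/g(\theta)\propto e^{\theta^2/4}$, we have $\rho<\infty$. So
Algorithm~\ref{alg} converts their estimates into draws within $\delta$ of the
posterior $\N(0,1)$, using $O(1/\delta)$ estimates on average. As in their
Theorem~2, the unit of cost is one likelihood estimate, and not one pseudo-dataset.

%----------------------------%
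\subsection{Two estimators of a zero likelihood}
%----------------------------%
This example explains the constant $1/e$ and the alarm. In both cases $\mu=0$, so
every acceptance is a mistake. We apply the basic test and let $x\downarrow0$.

First let $X=x$ with probability $J/(x+J)$, and $X=-J$ otherwise, where $J\ge b$.
The test accepts only if $U<x$ and about $b/x$ consecutive steps are positive.
Hence $\alpha\sim xe^{-b/J}$, while $\E X^2=xJ$. The limiting ratio
$\alpha/\E X^2=e^{-b/J}/J$ is largest at $J=b$, where it equals $1/(eb)$. On an
accepted path the steps look exactly like those of a noiseless estimator.

Next let $X=\pm x$ with equal probabilities. The gambler's ruin formula gives
$\alpha\sim x^2/(2b)$. So Proposition~\ref{pr:basic}(ii) is sharp, and the ratio
$1/(2b)$ is worse than before. Here, however, the noise is visible along the path.
The alarm test detects it and raises the boundary. Proposition~\ref{pr:alarm} says
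that the first law is then asymptotically the worst one.

%----------------------------%
\section{Discussion}
%----------------------------%
A finite second moment, which gives posterior expectations in \cite{TK}, also
gives posterior draws once a bound on it is known. On positive models the expected
cost exceeds that for non-negative weights by the asymptotic factor $1+4/e$,
provided that the number of replications is allowed to be random.

The sampler in Theorem~\ref{th:sharp}(ii) is of theoretical interest only, because
our $\gamma(h)$ decays slowly. The basic test is the one to use. The limit in
Theorem~\ref{th:sharp} is taken with the model fixed, and we have not determined
the constant when the worst model is chosen separately for each $\delta$. Our
results place the limit points of $\delta$ times that minimax cost between
$(1/4+1/e)(R-1)$ and $3R/4$.

%----------------------------%
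\section*{Appendix: Proofs}
%----------------------------%
\begin{proof}[Proof of Proposition~\ref{pr:basic}]
Let $m_k:=\min_{1\le j\le k}S_j$, and let $B\subseteq(0,\infty)$ be a Borel set.
Substituting $y=S_k-u$ and reversing the order of $X_1,\dots,X_k$ gives
\begin{equation}\label{eq:reversal}
\int_0^\infty\P(m_k>u,\ S_k-u\in B)\,\dd u
=\int_B\P\Big(\max_{0\le i<k}S_i<y<S_k\Big)\dd y .
\end{equation}
For fixed $y$, the events on the right are disjoint as $k$ varies. Hence the measure
\[
\nu(\dd y):=a\sum_{k\ge0}\P(Y_k\in\dd y,\ k<\tau)
\]
has density at most one on $(0,b)$. The term $k=0$ gives it density one on
$(-a,0)$, and it has no other mass. Its total mass is $a\,\E\tau$, which proves (i).

For (ii), let $D(y,x):=(y+x)^+-y^+-x\one\{y>0\}$. Then $D\ge0$ and
$\int D(y,x)\,\dd y=x^2/2$. We have $Y_0^+=0$, and $Y_\tau^+\ge b$ on acceptance.
Summing the increments of $Y_k^+$, which is justified by $\E\tau\,\E|X|<\infty$,
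\[
b\alpha\le a\,\E Y_\tau^+
=\mu\,\nu\big((0,b)\big)+\int\E D(y,X)\,\nu(\dd y)\le b\mu^++\tfrac12\E X^2 .
\]

For (iii), let $\bar S_k:=\max_{0\le i\le k}S_i$. With $B=(0,\infty)$,
\eqref{eq:reversal} reads $\E m_k^+=\E\bar S_k-\E\bar S_{k-1}$. The left side
decreases to $\E m^+$. Also $\E\bar S_k/k\to\mu^+$, by the strong law and uniform
integrability. Hence $\E m^+=\mu^+$. The test accepts whenever $m>U$, so
$\alpha\ge\E\min(m^+,a)$. The remaining inequalities follow from $m\le X_1$ and
$(x-a)^+\le x^2/(4a)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:alarm}]
The alarm test stops no later than the basic test with boundary $1/h$, and it
accepts whenever $m>U$. This gives Proposition~\ref{pr:basic}(iii) and
$a\,\E\tau\le a+1/h$. The measure $\nu$ has mass at most $a+b$ below $b$. If
$k<\tau$ and $Y_k\ge b$, one of the first $k$ steps has raised an alarm. This event
is invariant under reversal, so it may be inserted on both sides of
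\eqref{eq:reversal}. Thus $\nu$ has density at most $p_h$ on $[b,1/h)$, and
\eqref{eq:alarm cost} follows.

It remains to prove \eqref{eq:alarm bias}. We may assume that
$\sigma^2:=\E X^2>0$. Define the non-increasing function
\[
\psi(y):=\P(y+S_k\le0\text{ for some }k\ge0),
\]
and let $A:=a\,\P(\text{the test accepts without an alarm})$. Continue the walk
beyond $\tau$. If the test accepts, then either the basic test with boundary $1/h$
also accepts, or there was no alarm and the walk later enters $(-\infty,0]$. By
Proposition~\ref{pr:basic}(ii) and the strong Markov property,
\begin{equation}\label{eq:split}
\alpha\le\mu+h\sigma^2/2+A\,\psi(b).
\end{equation}

Call a step quiet if it raises no alarm. For a single step, put
\[
\lambda:=\P(\alarm),\quad c:=\E[X;\quiet],\quad
\sigma_q^2:=\E[X^2;\quiet],\quad \sigma_a^2:=\E[X^2;\alarm].
\]
The middle term on the right of \eqref{eq:alarm bias} is $\sigma_a^2$. A quiet
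step has $|X|<h^2$. Consequently
\begin{equation}\label{eq:quiet}
0<\lambda\le\sigma^2/h^4,\qquad \sigma_q^2\le h^4\lambda,\qquad
\sigma_q^2\le h^2\sigma\sqrt\lambda .
\end{equation}

\smallskip\noindent{\em Step 1: a bound on $A$.}
Let $\bar c:=c^++h\lambda$ and $s:=\lambda/\bar c\le1/h$. Quiet steps have
$|sX|\le h$, so
\[
\E[e^{sX};\quiet]\le1-\lambda+sc+s^2\sigma_q^2\le1-\lambda+s(c+h^3\lambda)\le1 .
\]
Let $Q$ be the probability law obtained from $e^{sx}\P(X\in\dd x,\quiet)$ by
placing the missing mass at zero. Its mean is at most
$c+2s\sigma_q^2\le c+2h^3\lambda$, and its second moment is at most $2h^4\lambda$.
On an accepted path without alarms the steps sum to at least $b$. The probability
of these paths is therefore at most $e^{-sb}$ times the acceptance probability of
the basic test under $Q$. Proposition~\ref{pr:basic}(ii) gives
\begin{equation}\label{eq:A}
A\le e^{-sb}\big(c^++2h^3\lambda+h^4\lambda/b\big)\le\bar c\,e^{-sb}.
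\end{equation}
If $s\ge h^{-1/2}$, then
$A\le(\lambda/s)e^{-sb}\le h^{-4}e^{-b/\sqrt h}\sigma^2$, and
\eqref{eq:alarm bias} follows from \eqref{eq:split}. Assume from now on that
$s<h^{-1/2}$. Since $c^+=\bar c(1-hs)$, we have
\begin{equation}\label{eq:c}
c\ge(1-\sqrt h)\,\bar c>0 .
\end{equation}

\smallskip\noindent{\em Step 2: a bound on $\psi(b)$.}
We claim that
\begin{equation}\label{eq:flux}
\E\int_y^{y+X}\psi(t)\,\dd t=0\qquad\text{for all }y\ge0 .
\end{equation}
The left side is constant on $[0,\infty)$, because $\psi(t)=\E\psi(t+X)$ for
$t>0$. If $\mu>0$, then $\psi(t)\to0$ as $t\to\infty$, and the constant is zero by
dominated convergence. If $\mu=0$, the walk oscillates, so $\psi\equiv1$ and the
constant is $\mu=0$.

Let $J:=\max(-X,0)$. On an alarm step, the integral in \eqref{eq:flux} is at least
$-\int_{y-J}^y\psi$. On a quiet step, it is at least
$X\psi(y)-|X|\{\psi(y-|X|)-\psi(y+|X|)\}$. Hence
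\[
c\,\psi(y)\le\E\big[|X|\{\psi(y-|X|)-\psi(y+|X|)\};\quiet\big]
+\E\Big[\int_{y-J}^y\psi;\alarm\Big].
\]
Average this over $y\in[z-h,z]$, where $z\ge h$. For $|X|\le h$, the expression in
braces integrates over this interval to at most $2|X|\psi(z-2h)$. By monotonicity
of $\psi$ and \eqref{eq:quiet},
\begin{equation}\label{eq:averaged}
c\,\psi(z)\le2h\sigma\sqrt\lambda\,\psi(z-2h)
+\E\Big[\int_{z-h-J}^{z-h}\psi;\alarm\Big].
\end{equation}
Put $r:=\psi(h)$ and $\sigma_*:=\sigma_a+4h\sigma$. Take $z=h$ in
\eqref{eq:averaged}. Using $\psi\le1$ and the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq:r}
c\,r\le\sigma_*\sqrt\lambda .
\end{equation}
Next take $z=b$, and put $b':=b-2h\ge h$. Since $\psi\le r$ on $[h,\infty)$,
\[
\int_{b-h-J}^{b-h}\psi\le\max(rJ,\ J+rb'-b')\le\frac{(J+rb')^2}{4b'} .
\]
Minkowski's inequality, followed by \eqref{eq:r}, now gives
\[
c\,\psi(b)\le2h\sigma r\sqrt\lambda+\frac{(\sigma_a+b'r\sqrt\lambda)^2}{4b'}
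\le\frac{(\sigma_*+b'r\sqrt\lambda)^2}{4b'}
\le\frac{\sigma_*^2(1+b\lambda/c)^2}{4b'} .
\]

\smallskip\noindent{\em Step 3: conclusion.}
Combine the last display with \eqref{eq:A} and \eqref{eq:c}. Since
$(1+x)^2e^{-x}\le4/e$ for $x\ge0$, and $b=1/e$,
\[
A\,\psi(b)\le\frac{\sigma_*^2\,(1+sb)^2e^{-sb}}{4b'(1-\sqrt h)^3}
\le\frac{(\sigma_a+4h\sigma)^2}{(1-2eh)(1-\sqrt h)^3}
\le\sigma_a^2+C\sqrt h\,\sigma^2
\]
for an absolute constant $C$. Substitution in \eqref{eq:split} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:simple}]
Write $\alpha(\theta)$ for the value of $\alpha$ at $\theta$. The output of
Algorithm~\ref{alg} has density proportional to $\alpha g$. The integral of the
minimum of this density and $\pi$ is at least
$\int\min(\alpha,\kappa w)g\big/\max(\int\alpha g,\kappa Z)$. This gives the first
relation below, and Wald's identity gives the second:
\begin{equation}\label{eq:error and cost}
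\text{error}\le\frac{\max\{\int(\alpha-\kappa w)^+g,\ \int(\kappa w-\alpha)^+g\}}{\kappa Z},
\qquad
\E N=\frac{\int a\,\E(\tau|\theta)\,g}{\int\alpha g}.
\end{equation}
Proposition~\ref{pr:basic} gives $|\alpha-\kappa w|\le\kappa^2\E(W^2|\theta)$ and
$a\,\E(\tau|\theta)\le3/4$. This proves (i).

The lower bound $\E\min(m^+,a)$ in Proposition~\ref{pr:basic}(iii) is
non-decreasing in $\kappa$. So for every $\kappa>0$ and $0<\delta<1$,
\begin{equation}\label{eq:any kappa}
\int\alpha g\ge(1-\delta)\min(\kappa Z,\ \delta/R).
\end{equation}

For (ii), put $\ell:=\lceil R\delta^{-3/4}\rceil$. The pilot computes four
independent averages, each of $\ell$ weights at independent points from $g$. Let
$\wh Z$ be the largest of them. Each average has variance at most
$\delta^{3/4}Z^2$. Therefore, using Chebyshev's inequality for the first bound,
\begin{equation}\label{eq:pilot}
\P\big(\wh Z<(1-\delta^{1/8})Z\big)\le\delta^2,\qquad
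\E(\wh Z-Z)^2\le4\delta^{3/4}Z^2 .
\end{equation}
If $\wh Z\le0$, return any point. Otherwise run Algorithm~\ref{alg} with
$\kappa=\delta(1-\delta)(1-\delta^{1/8})/(R\wh Z)$. By (i) and \eqref{eq:pilot},
the error is at most $\delta(1-\delta)+\delta^2=\delta$. By
\eqref{eq:error and cost}--\eqref{eq:pilot},
\[
\E N\le4\ell+\frac{3R}{4\delta}\cdot
\frac{\E\max(1,\wh Z/Z)}{(1-\delta)^2(1-\delta^{1/8})}
=\Big(\frac34+o(1)\Big)\frac R\delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}(i)]
Fix a positive model, to which $\P$ and $\E$ refer. We may assume that $\rho<R$,
and we measure weights in units of $Z$, so that $Z=1$. Write $g(A):=\int_Ag$.
Choose $V>0$ and $\zeta\in(0,1)$ with $(1+\zeta)V<R-\rho$.

Choose finitely many level sets
$\Lambda_j=\{(1+\zeta)^j\le w<(1+\zeta)^{j+1}\}$, each of positive $g$-mass, with
total $g$-mass at least $1-\zeta$. Split each of them, and the complement of their
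union, into cells of $g$-mass $\eta:=4\delta^2/V$ and at most one smaller cell. Let
$N_1$ be the number of requests outside the cell that contains $\theta^*$, and
$N_2$ the number inside it. Then $N=N_1+N_2$.

\smallskip\noindent{\em Searching.}
Call a cell $K$ ordinary if $g(K)=\eta$ and $\pi(K)\le\delta^{3/2}$. There are
$(1-o(1))/\eta$ ordinary cells. For such a cell, form a new model by adding
$H:=V/(2\delta)$ to every weight requested in $K$. Its mean weight is
$1+H\eta=1+2\delta$. Its second moment is
$\rho+2H\pi(K)+H^2\eta\le\rho+V\sqrt\delta+V$. So for small $\delta$ it belongs to
$\M$, for either choice of $\M$.

The new posterior gives $K$ mass at least $2\delta/(1+2\delta)$. In the new model,
the sampler therefore returns a point of $K$ with probability at least
$(1-o(1))\delta$. The runs in the two models can be coupled to agree until the
first request in $K$. Hence
\[
\P(K\text{ receives a request or contains }\theta^*)\ge(1-o(1))\,\delta .
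\]
Summing over the ordinary cells gives
\begin{equation}\label{eq:search}
1+\E N_1\ge(1-o(1))\frac V{4\delta}.
\end{equation}
Letting $\zeta\downarrow0$ and $V\uparrow R-\rho$ proves the claim for $\M_R^+$.

\smallskip\noindent{\em Replicating.}
Now let $\M=\M_R$. Fix one of the sets $\Lambda=\Lambda_j$, and put
\[
\bar w:=(1+\zeta)^{j+1},\qquad J:=\frac V{e\delta},\qquad
p:=\frac{e\delta}{\pi(\Lambda)} .
\]
Select each cell of $\Lambda$ independently with probability $p$, and let $F$ be
the union of the selected cells. Define a model $\P_F$ in which each weight
requested at $\theta\in F$ is replaced by $-J$, independently, with probability
$w(\theta)/(w(\theta)+J)$. The mean weight on $F$ becomes zero. The overall mean is
$1-\pi(F)$, and the second moment is at most $\rho+J\pi(F)$.

The variable $\pi(F)$ has mean $e\delta$, and it is a sum of independent
non-negative terms of size $O(\delta^2)$. By the Chernoff bound,
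$\pi(F)\le(1+\zeta)e\delta$ except with probability $o(\delta)$. In that case the
new model is in $\M_R$ for small $\delta$, and so $\P_F(\theta^*\in F)\le\delta$.
Writing $\E_F$ for the average over $F$, we have
\begin{equation}\label{eq:F upper}
\E_F\,\P_F(\theta^*\in F)\le(1+o(1))\,\delta .
\end{equation}

A weight requested in $F$ escapes replacement with probability at least
$e^{-\bar w/J}$. Coupling with the original model therefore gives
\[
\P_F(\theta^*\in F)\ge\E\big[e^{-\bar wN_F/J};\ \theta^*\in F\big],
\]
where $N_F$ is the number of requests in $F$. The run on the right is independent
of $F$. Given a run with $\theta^*\in\Lambda$, the cell of $\theta^*$ is selected
with probability $p$. Given also that it is selected, $N_F$ has mean at most
$N_2+pN$. By Jensen's inequality,
\[
\E_F\,\P_F(\theta^*\in F)\ge p\,\P(\theta^*\in\Lambda)
\exp\Big(-\frac{\bar w}J\,\E(N_2+pN\mid\theta^*\in\Lambda)\Big).
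\]
Accuracy in the original model gives $\P(\theta^*\in\Lambda)\to\pi(\Lambda)$. So
the factor before the exponential is $(1+o(1))e\delta$. Comparing with
\eqref{eq:F upper}, we obtain
\[
\E[N_2+pN;\ \theta^*\in\Lambda]\ge(1-o(1))\frac{J\pi(\Lambda)}{\bar w}
\ge(1-o(1))\frac{J\,g(\Lambda)}{1+\zeta}.
\]
Sum this over the finitely many level sets, for each of which $p\to0$, and add
\eqref{eq:search}. The result is
\[
\liminf_{\delta\to0}\delta\,\E N\ge\frac V4+\frac{1-\zeta}{1+\zeta}\cdot\frac Ve .
\]
Finally let $\zeta\downarrow0$ and $V\uparrow R-\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}(ii)]
Consider $\M_R$ first. Fix $h$ with $(h+\gamma(h))R\le\zeta$. Compute $\wh Z$ as in
the proof of Theorem~\ref{th:simple}, and return any point if $\wh Z\le0$.
Otherwise put $t:=\delta^{-1/8}\wh Z$, request $\ell$ further weights at
independent points from $g$, and set
\[
\wh\rho:=\frac1{\ell\wh Z^2}\sum_{i=1}^\ell W_i^2\one\{|W_i|\le t\},\qquad
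\wh V:=(R-\wh\rho)^++4\zeta,\qquad \kappa:=\frac\delta{\wh V\wh Z}.
\]
Then run Algorithm~\ref{alg} with the alarm test. Below, expectations involving
$W$ or $X=\kappa W$ are taken with the pilot held fixed.

\smallskip\noindent{\em Accuracy.}
Let $\rho_t:=\E[W^2;|W|\le t]/\wh Z^2$. By Hoeffding's inequality,
$|\wh\rho-\rho_t|>\zeta$ has probability at most $2\exp(-2\zeta^2\delta^{-1/4})$.
Together with \eqref{eq:pilot}, this shows that $\wh Z\ge(1-\delta^{1/8})Z$ and
$\rho_t\ge\wh\rho-\zeta$, except with probability $o(\delta)$. On this event,
\[
\E[W^2;|W|>t]\le RZ^2-\rho_t\wh Z^2\le Z^2\big(R-\wh\rho+\zeta+o(1)\big).
\]
Both $o$-terms are uniform over $\M_R$.

If $|W|\le t$, then $|X|\le\delta^{7/8}/(4\zeta)$. For small $\delta$, such a step
has $X\le1/4$ and $X^2/h^4\le h$. Hence, by Proposition~\ref{pr:alarm} and the
inequality $(x-1/4)^+\le x^2$, both integrals in the first part of
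\eqref{eq:error and cost} are at most
\[
\kappa^2\big(\E[W^2;|W|>t]+\zeta Z^2\big)\le\kappa^2Z^2(\wh V-\zeta).
\]
As $\wh V\le R+4\zeta$, the overall error is at most
\[
\frac{\delta}{1-\delta^{1/8}}\Big(1-\frac\zeta{R+4\zeta}\Big)+o(\delta).
\]
This is below $\delta$ for small $\delta$, uniformly over $\M_R$.

\smallskip\noindent{\em Cost.}
Fix a positive model, and a point $\theta$ with $w(\theta)>0$ and
$\E(W^2|\theta)<\infty$. Put $k:=\lceil2/(h\kappa w(\theta))\rceil$. As
$\kappa\to0$, the law of large numbers gives $\P(S_k>1/h)\to1$. The probability of
an alarm within $k$ steps is at most $k\kappa^2\E(W^2|\theta)/h^4\to0$. So
$p_h\to0$ at $\theta$. By \eqref{eq:alarm cost}, dominated convergence and
\eqref{eq:error and cost}, the expected cost given the pilot is at most
\[
\frac{1/4+1/e+o(1)}{\kappa Z}\qquad\text{as }\kappa\to0 .
\]
As $\delta\to0$, we have $\wh Z\to Z$ and $\wh\rho\to\rho$ in probability. Hence
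$\delta/(\kappa Z)\to R-\rho+4\zeta$ in probability. The bound
\eqref{eq:any kappa} also holds for the alarm test. With \eqref{eq:alarm cost}, it
shows that $\delta$ times the conditional expected cost is at most a constant
multiple of $\max(1,\wh Z/Z)$, which is uniformly integrable by \eqref{eq:pilot}.
The pilots use at most $5\ell=o(1/\delta)$ requests. This proves the claim for $\M_R$.

For $\M_R^+$, use the same pilots and the test that stops after one step and
accepts if $X_1>U$. It has $a\,\E\tau=1/4$ and $\alpha=\mu-\E(X-1/4)^+$. The
argument above then applies, with $1/4$ in place of $1/4+1/e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:limits}]
In both parts we take $W=2$ on $[0,1/2)$.

(i) Let $v:=\min(1,\sqrt{R/n})$. Split $[1/2,1)$ into $k$ equal intervals, and give
each one type 0 or type 1 by an independent fair coin. On type 1, set $W=v$. On
type 0, set $W=v$ with probability $n/(n+1)$ and $W=-nv$ otherwise, so that the
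mean is zero and the second moment is $nv^2$. Every resulting model has
$1\le Z\le3/2$ and $\rho\le2+nv^2/2\le R$.

The posterior mass of type 0 is zero, and that of type 1 has average at least
$v/6$. Let $\delta$ be the worst error of the sampler. Averaging over the types,
\[
\P(\theta^*\text{ has type }0)\le\delta,\qquad
\P(\theta^*\text{ has type }1)\ge v/6-\delta .
\]
Suppose that the interval containing $\theta^*$ has received at most $n$ requests.
Given the whole run, the odds of type 0 against type 1 for that interval are then
at least $(n/(n+1))^n\ge1/e$.

An interval can receive more than $n$ requests only if two distinct requested
points lie in it. The probability of this tends to zero as $k\to\infty$. To see
this, consider the experiment in which every new point of $[1/2,1)$ gets an
independent type. It does not depend on $k$, it involves at most $M$ points, and it
can be coupled with the actual run until two distinct points share an interval.
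Letting $k\to\infty$, we conclude that $\delta\ge(v/6-\delta)/e$. Hence
$\delta\ge v/(6+6e)\ge v/23$.

For the converse we may assume that $\delta:=\sqrt{R/n}$ is below a small absolute
constant. Run the sampler of Theorem~\ref{th:simple}(ii), and return any point if
it asks for more than $n$ weights. By Markov's inequality this adds
$O(R/(\delta n))=O(\delta)$ to the error.

(ii) On $[1/2,1)$ let $W=\pm1$, with mean $0$ in the first model and mean
$10\delta$ in the second. The posterior mass of $[1/2,1)$ is $0$ in the first
model and $5\delta/(1+5\delta)\ge4\delta$ in the second. So the sampler returns a
point of this set with probability at most $\delta$ and at least $3\delta$,
respectively. The Kullback--Leibler divergence of the first output law from the
second is therefore at least
\[
\delta\log\frac13+(1-\delta)\log\frac{1-\delta}{1-3\delta}\ge(2-\log3)\,\delta .
\]
One request contributes divergence at most
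$-\frac12\log(1-100\delta^2)\le200\delta^2/3$. By Wald's identity for the
log-likelihood ratio and the data processing inequality, the first model has
$\E N\ge3(2-\log3)/(200\delta)\ge1/(75\delta)$.
\end{proof}

\end{document}
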